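\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\e}{\varepsilon}
\newcommand{\dif}{\,\mathrm{d}}
\newcommand{\Rf}{R^{\mathrm{full}}}
\newcommand{\Rb}{R^{\mathrm{bit}}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{Exact Regret Asymptotics for Online Brokerage}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A broker repeatedly posts a price to two traders, each of whom buys or sells according to a private valuation. For i.i.d.\ valuations with density at most $M$, Boli\'c, Cesari and Colomboni found the order of the minimax regret when the horizon $T$ is long compared with $M$. We find its leading constant, and its order for all $M\ge2$ and all $T$.
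\begin{itemize}
\item When the broker sees the valuations, the minimax regret is asymptotic to $\bigl(\frac M8-\frac18+\frac1{24M}\bigr)\ln(T/M^2)$ as $T/M^2\to\infty$. Its order is always $M\ln(1+\sqrt T/M)$.
\item When the broker sees only who would buy and who would sell, it is asymptotic to $\kappa_M\sqrt{MT}$ as $T/M^3\to\infty$, where $\kappa_M\in(0.117,0.207)$ is given by a variational formula. Its order is always $\min\{\sqrt{MT},T^{2/3}\}$.
\end{itemize}
The algorithms attaining these bounds do not know $M$. They also attain the optimal local constant around every atomless distribution whose density is continuous at its mean. In the second model, not knowing $T$ multiplies the optimal constant by exactly $\sqrt2$.
\end{abstract}

\section{Introduction}

In many over-the-counter markets, the same participant buys when an asset looks cheap and sells when it looks expensive. A broker who wants to create as much surplus as possible has to learn the right price from past interactions. Boli\'c, Cesari and Colomboni \cite{BCC} cast this task as regret minimization. For valuations with density at most $M$, they obtained the rate $M\log T$ when valuations are disclosed, and $\sqrt{MT}$ when only the traders' decisions are.

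Their results leave three gaps. The upper and lower bounds differ by large constant factors. The lower bounds require $T\gtrsim M^4$ and $T\gtrsim M^3$, respectively. Finally, the $\sqrt{MT}$ algorithm is tuned with $M$, which a broker who never sees a valuation is unlikely to know. This paper closes all three.

\subsection{Setting}

We use the model of \cite{BCC}. The valuations $V,V_1,V_2,\dots$ are i.i.d.\ with unknown law $\nu$ on $[0,1]$. In round $t$, the broker posts $P_t\in[0,1]$ and earns the \emph{gain from trade} $g(P_t,V_{2t-1},V_{2t})$, where
\[
g(p,x,y)=|x-y|\,\I\{x\wedge y\le p\le x\vee y\}.
\]
The broker then observes one of the following.
\begin{itemize}
\item \emph{Full feedback:} $V_{2t-1}$ and $V_{2t}$.
\item \emph{Two-bit feedback:} $\I\{P_t\le V_{2t-1}\}$ and $\I\{P_t\le V_{2t}\}$.
\end{itemize}
The regret is
\[
R_T^\nu=T\sup_{p\in[0,1]}\E\,g(p,V_1,V_2)-\sum_{t=1}^T\E\,g(P_t,V_{2t-1},V_{2t}).
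\]
For $2\le M<\infty$, let $\cD_M$ be the set of laws with density at most $M$, and let $\cD_\infty$ be the set of all atomless laws. We write $\Rf_T(M)$ and $\Rb_T(M)$ for $\inf\sup_{\nu\in\cD_M}R_T^\nu$ in the two models. The infimum is over randomized algorithms that know $M$ and $T$.

For an atomless $\nu$ with distribution function $F$, mean $\mu$ and variance $\sigma^2$, define
\[
r(p)=2\int_\mu^p(x-\mu)\dif F(x),\qquad v(p)=F(p)\bigl(1-F(p)\bigr),\qquad J(\nu)=\int_0^1\sqrt{2r(p)v(p)}\dif p .
\]
Integrals are oriented, so $r\ge0$. The two constants of the problem are
\[
\gamma_M=\frac M8-\frac18+\frac1{24M},\qquad \kappa_M=\sup_{\nu\in\cD_M}J(\nu).
\]
The letter $C$ denotes a universal constant that may change between occurrences, and $\asymp$ denotes equality up to universal factors.

\subsection{Overview of Our Contributions}

Our main result determines both minimax regrets up to lower-order terms, uniformly in $M\in[2,\infty)$.
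\begin{itemize}
\item With full feedback, if $T\ge M^2$ and $L=\ln(T/M^2)$, then (Theorems~\ref{t:fu} and~\ref{t:fl})
\[
\gamma_ML-CM\ln(2+L)\ \le\ \Rf_T(M)\ \le\ \gamma_ML+2M .
\]
\item With two-bit feedback, if $T\ge M^3$, then (Theorems~\ref{t:bu} and~\ref{t:bl})
\[
\kappa_M-11\,(M^3/T)^{1/26}\ \le\ \frac{\Rb_T(M)}{\sqrt{MT}}\ \le\ \kappa_M+CT^{-1/200}.
\]
\end{itemize}
Neither upper bound needs the algorithm to know $M$. We also prove three extensions.
\begin{itemize}
\item For all $M\in[2,\infty]$ and $T\ge1$ (Theorem~\ref{t:all}),
\[
\Rf_T(M)\asymp M\ln\bigl(1+\sqrt T/M\bigr),\qquad \Rb_T(M)\asymp\min\bigl\{\sqrt{MT},\,T^{2/3}\bigr\}.
\]
The first expression means $\sqrt T$ when $M=\infty$.
\item Around a single law with density $f$ continuous at $\mu$, the locally minimax regrets are asymptotically $\frac12f(\mu)\sigma^2\ln T$ and $J(\nu)\sqrt{f(\mu)T}$. The same two algorithms attain them (Theorem~\ref{t:local}).
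\item For two-bit algorithms that are not told $T$, the optimal constant is $\sqrt2\,\kappa_M$ (Theorem~\ref{t:any}).
\end{itemize}
We have not optimized the two-bit remainders, and they vanish slowly. The gain in the constant is therefore an asymptotic statement.

\subsection{Techniques and Challenges}

\paragraph{Full feedback.}
The best price is $\mu$, and the loss near $\mu$ is at most quadratic \cite{BCC}. A hardest law should thus combine a large variance with a large density at its mean. We show that any law can be given nearly maximal density at its own mean by a small change in total variation. Tilting the result and applying the van Trees inequality gives the constant.

\paragraph{Two-bit feedback.}
Posting $x$ costs $r(x)$ and measures $F(x)$ with variance $v(x)/2$. Since $\mu=\int(1-F)$, exploring with intensity $n(x)$ and then committing should cost about
\[
\int_0^1\Bigl(r(x)n(x)+\frac{MT\,v(x)}{2n(x)}\Bigr)\dif x .
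\]
The minimum is $J(\nu)\sqrt{MT}$, reached for $n\propto\sqrt{v/r}$. This heuristic has to be made rigorous in both directions.

For the upper bound, $r$, $v$ and $M$ must all be learned at negligible cost, with no smoothness assumed on the density. Our algorithm measures the density near $\mu$ on a very fine grid. This takes far more than $\sqrt T$ rounds, but those prices are nearly optimal, so the rounds are cheap.

The lower bound must cover fully adaptive algorithms. We perturb $F$ along a truncation of $\sqrt{rv}$. In this direction, the Fisher information of \emph{every} price is at most about twice its cost, so no exploration scheme can do better.

\subsection{Related Work}

Regret in bilateral trade with fixed roles was introduced in \cite{CB}. The closest work is \cite{BCC}. With full feedback, it proves the upper bound $\frac12+\frac M4(1+\ln(T-1))$ and a lower bound $\Omega(M\log T)$ for $T\gtrsim M^4$. With two-bit feedback, it proves the upper bound $2.5+2\sqrt{MT}$ for known $M$ and a lower bound $\Omega(\sqrt{MT})$ for $T\gtrsim M^3$. Over all laws, the rates there are $\sqrt T$ and $T$. Our Lemma~\ref{l:gap} is the atomless case of their structural lemmas, and our full-feedback algorithm is theirs. Their first lemma also readily gives $O(T^{2/3})$ regret on $\cD_\infty$ for a retuned version of their two-bit algorithm, although they do not state this. Our comparisons refer to the arXiv version; we have not consulted the later preprint \cite{HAL} of the same title.

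For brokerage with $d$-dimensional linear contexts, \cite{par} obtains $1+4Md\ln T$ and $1+6\sqrt{MdT\ln T}$. Its two-bit algorithm takes $M$ as input, and its lower bounds require $T\gtrsim dM^5$ and $T\gtrsim dM^3$. Non-parametric contexts are treated in \cite{nonpar}, and trading volume in \cite{vol}. Zhao \cite{Zhao} gives parameter-free full-feedback algorithms for heavy tails. These works concern rates. We know of no earlier exact constant for brokerage, nor of a two-bit algorithm that adapts to $M$.

Several of our tools come from elsewhere. Sampling in proportion to standard deviation divided by the square root of cost is the classical optimal allocation of survey sampling \cite{Cochran}. Related designs are used to estimate mean willingness to pay from yes/no answers \cite{DP,Tanaka}. Exploring cheap prices more densely appears for fair bilateral trade in \cite{fair}. Combining the van Trees inequality \cite{GL} with a bound on information in terms of regret is known from dynamic pricing \cite{KZ} and control \cite{ZS}; see \cite{sharp} for sharp constants in a parametric control model. The timing of exploration over a known horizon is studied in \cite{CHB}.

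\section{Structural Results}

From now on all valuation laws are atomless. The first lemma identifies $r$ as the instantaneous regret.

\begin{lemma}[Gap, after \cite{BCC}]\label{l:gap}
For $p\in[0,1]$,
\[
\E\,g(p,V_1,V_2)=2\E\bigl[(V-\mu)\I\{V\ge p\}\bigr]=\E|V-\mu|-r(p),\qquad r(p)=2\int_\mu^p\bigl(F(p)-F(x)\bigr)\dif x .
\]
Hence $R_T^\nu=\sum_{t\le T}\E\,r(P_t)$ and $r(p)\le\min\{\frac12,2|p-\mu|\}$. If $\nu$ has density at most (at least) $m$ between $\mu$ and $p$, then $r(p)$ is at most (at least) $m(p-\mu)^2$.
\end{lemma}

\begin{proof}
Let $a=\E[(V-\mu)\I\{V\ge p\}]=\E[(\mu-V)\I\{V\le p\}]$. By symmetry and independence,
\[
\E\,g(p,V_1,V_2)=2\E\bigl[(V_2-\mu+\mu-V_1)\I\{V_1\le p\le V_2\}\bigr]=2aF(p)+2a\bigl(1-F(p)\bigr)=2a .
\]
At $p=\mu$ this equals $\E|V-\mu|\le\sigma\le\frac12$, and moving from $\mu$ to $p$ lowers it by $r(p)$. The second formula for $r$ is integration by parts. The remaining claims follow from the definition of $r$ and the independence of $P_t$ from $(V_{2t-1},V_{2t})$.
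\end{proof}

We call the sum of $r(P_t)$ over a set of rounds the \emph{cost} of those rounds. Next we show that $r$, $v$ and $J$ are stable in $L^1$. For measurable $H\colon[0,1]\to[0,1]$, put
\[
\mu_H=\int_0^1(1-H),\qquad r_H(p)=2\int_{\mu_H}^p\bigl(H(p)-H(x)\bigr)\dif x,\qquad v_H=H(1-H).
\]

\begin{lemma}[Stability]\label{l:stab}
Let $\Delta=\|H-F\|_1$. Then $|v_H-v|\le|H-F|$ and $\|r_H-r\|_1\le6\Delta$. If $H$ is the distribution function of an atomless law $\nu'$, then $|J(\nu')-J(\nu)|\le2\sqrt\Delta$.
\end{lemma}

\begin{proof}
The map $z\mapsto z(1-z)$ is $1$-Lipschitz on $[0,1]$. Since $|\mu_H-\mu|\le\Delta$, we have $|r_H(p)-r(p)|\le4\Delta+2|H(p)-F(p)|$, which integrates to $6\Delta$. Finally, $\|r_Hv_H-rv\|_1\le\frac14\cdot6\Delta+\frac12\Delta=2\Delta$. Conclude with $|\sqrt a-\sqrt b|\le\sqrt{|a-b|}$ and Jensen's inequality.
\end{proof}

\begin{lemma}[Constants]\label{l:const}
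For $2\le M<\infty$, we have $\max_{\nu\in\cD_M}M\sigma^2/2=\gamma_M\in[M/24,M/8]$. For $2\le M\le\infty$, we have $0.117<\kappa_M<0.207$.
\end{lemma}

\begin{proof}
We have $\sigma^2\le\E(V-\frac12)^2$. Over $\cD_M$, the right side is largest for the density equal to $M$ on $[0,\frac1{2M}]\cup[1-\frac1{2M},1]$. This law has mean $\frac12$ and variance $\frac14-\frac1{4M}+\frac1{12M^2}\in[\frac1{12},\frac14]$.

The uniform law has $r(p)=(p-\frac12)^2$ and $J=\sqrt2/12>0.117$. For any $\nu$, Lemma~\ref{l:gap} gives $\int r=\E|V-\mu|-2\sigma^2\le\sigma-2\sigma^2$. Integration by parts gives $\int v=\E[(V-\mu)(2F(V)-1)]$, which is at most $\sigma/\sqrt3$ because $F(V)$ is uniform. By Cauchy--Schwarz,
\[
J(\nu)^2\le2\int r\int v\le\frac2{\sqrt3}\,\sigma^2(1-2\sigma)\le\frac2{27\sqrt3}<0.207^2.\qedhere
\]
\end{proof}

Our lower bounds are local. Let $\cN_\e(\nu)$ be the set of laws $\nu'$ with $(1-\e)\nu\le\nu'\le(1+\e)\nu$. Call $\nu$ \emph{$(m,\delta)$-thick} if $I_\delta=[\mu-\delta,\mu+\delta]$ lies in $[0,1]$ and $\nu$ has density at least $m$ on $I_\delta$. The next lemma turns local bounds into minimax ones.

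\begin{lemma}[Spike]\label{l:spike}
Let $2\le M<\infty$, $\nu\in\cD_M$, $0<\e\le\frac14$, $0<\delta\le\e/M$ and $m=(1-\e)M$. There is an $(m,\delta)$-thick law $\nu_*$ with
\[
\cN_\e(\nu_*)\subset\cD_M,\qquad\sigma_*^2\ge\sigma^2-4\e,\qquad J(\nu_*)\ge J(\nu)-4\sqrt\e .
\]
\end{lemma}

\begin{proof}
The mixture $\nu_1=(1-2\e)\nu+2\e\,\mathrm{Unif}[0,1]$ has a density $f_1\le m$, because $M\ge2$. For $c\in[\delta,1-\delta]$, let $\nu^c$ have density $m$ on $[c-\delta,c+\delta]$ and density
\[
\frac{1-2m\delta}{1-\nu_1[c-\delta,c+\delta]}\,f_1\ \le\ f_1
\]
elsewhere. This law has density at most $m$, so its mean lies in $[\frac1{2M},1-\frac1{2M}]\subset[\delta,1-\delta]$. The mean is continuous in $c$, and hence equals $c$ for some $c$. Let $\nu_*$ be the corresponding law.

It is $(m,\delta)$-thick, and $(1+\e)m\le M$ gives the inclusion. Its total variation distance from $\nu$ is at most $2\e+2m\delta\le4\e$. Thus $\sigma_*^2\ge\E_\nu(V-c)^2-4\e\ge\sigma^2-4\e$, and Lemma~\ref{l:stab} gives the bound on $J$.
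\end{proof}

We use the following special case of the van Trees inequality.

\begin{lemma}[van Trees \cite{GL}]\label{l:vt}
Let an observation $O$ have law $Q_\theta$, $|\theta|\le\delta$. Suppose that $\mathrm{d}Q_\theta/\mathrm{d}Q_0$ is a polynomial in $\theta$ of bounded degree, with values in a fixed compact subset of $(0,\infty)$. Let $\mathcal I(\theta)$ be the Fisher information. If $\theta$ has prior density $\delta^{-1}\cos^2(\pi\theta/(2\delta))$, then for every measurable $\Phi$ and all real $a,b$,
\[
\E\bigl(\Phi(O)-a-b\theta\bigr)^2\ge\frac{b^2}{\E\,\mathcal I(\theta)+\pi^2/\delta^2}.
\]
\end{lemma}

\section{Full Feedback}

\subsection{Upper Bound}

Follow-the-Mean (FTM) \cite{BCC} posts $P_1=\frac12$ and then $P_{s+1}=\frac1{2s}\sum_{i\le2s}V_i$. We sharpen its analysis by using the linear bound on $r$ in the first $M^2$ rounds and the exact variance afterwards.

\begin{theorem}\label{t:fu}
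For every atomless $\nu$, FTM has $R_T^\nu\le\frac12+\sqrt{2T}$. If $\nu\in\cD_M$ and $T\ge M^2$, it has $R_T^\nu\le\gamma_M\ln(T/M^2)+2M$.
\end{theorem}

\begin{proof}
We have $\E(P_{s+1}-\mu)^2=\sigma^2/(2s)$. Lemma~\ref{l:gap} gives $\E\,r(P_{s+1})\le(2s)^{-1/2}$, and the first claim follows by summing. For $\nu\in\cD_M$, Lemmas~\ref{l:gap} and~\ref{l:const} also give $\E\,r(P_{s+1})\le\gamma_M/s$. Use the former bound for $s\le\lceil M^2\rceil$ and the latter afterwards, and note that $\frac12+\sqrt{2\lceil M^2\rceil}\le2M$.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{t:fl}
If $\nu$ is $(m,\delta)$-thick, every full-feedback algorithm satisfies
\begin{equation}\label{e:fl}
\sup_{\nu'\in\cN_\delta(\nu)}R_T^{\nu'}\ge(1-\delta)^2\,\frac{m\sigma^2}2\,\ln\Bigl(1+\frac{2\sigma^2\delta^2T}{\pi^2}\Bigr).
\end{equation}
Consequently, if $T\ge M^2$ and $L=\ln(T/M^2)$, then $\Rf_T(M)\ge\gamma_ML-CM\ln(2+L)$.
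\end{theorem}

\begin{proof}
For $|\theta|\le\delta$, let $\mathrm{d}\nu_\theta=(1+\theta(x-\mu))\dif\nu$. This law lies in $\cN_\delta(\nu)$ and has mean $\mu_\theta=\mu+\theta\sigma^2\in I_\delta$. One valuation has Fisher information
\[
\int\frac{(x-\mu)^2}{1+\theta(x-\mu)}\dif\nu(x)\le\frac{\sigma^2}{1-\delta}.
\]
Let $\bar p$ be the projection of $p$ on $I_\delta$. The gap function $r_\theta$ of $\nu_\theta$ is monotone on each side of $\mu_\theta$, so $r_\theta(p)\ge r_\theta(\bar p)\ge(1-\delta)m(\bar p-\mu_\theta)^2$. Apply Lemma~\ref{l:vt} to the first $2s$ valuations together with the algorithm's random seed. With $s_0=\pi^2/(2\sigma^2\delta^2)$, we get
\[
\E\,r_\theta(P_{s+1})\ge\frac{(1-\delta)m\sigma^4}{2s\sigma^2/(1-\delta)+\pi^2/\delta^2}\ge\frac{(1-\delta)^2m\sigma^2}{2(s+s_0)}.
\]
Summing over $0\le s<T$ proves \eqref{e:fl}.

The second claim is trivial for $L<100$ if $C$ is large. Otherwise, apply Lemma~\ref{l:spike} to the law of largest variance in $\cD_M$, with $\e=1/L$ and $\delta=\e/M$. Then $\sigma_*^2\ge\frac1{24}$, and \eqref{e:fl} for $\nu_*$ yields
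\[
\Rf_T(M)\ge(1-\e)^3(\gamma_M-2\e M)\bigl(L-2\ln L-\ln(12\pi^2)\bigr)\ge\gamma_ML-CM\ln L.\qedhere
\]
\end{proof}

\section{Two-Bit Feedback}

\subsection{Upper Bound}

Our algorithm has two subroutines. The first learns where and how much to explore, and the second estimates $\mu$. For $T\ge3$, set
\[
\eta=T^{-1/100},\qquad K=\lceil T^{6/25}\rceil,\qquad w=\frac{2\sqrt{\ln T}}K,\qquad h=\eta T^{-1/3},\qquad N=\lceil w/h\rceil .
\]
To \emph{probe} a real number $x$ for $k$ rounds, post the projection of $x$ on $[0,1]$ for $k$ rounds and record the fraction of the $2k$ valuations that lie below the price. This fraction is observable and has mean $F(x)$.

\paragraph{Calibrate$(T)$.}
\begin{enumerate}
\item For $i=1,\dots,K$, probe $i/K$ for $K$ rounds, and let $H$ equal the result on $(\frac{i-1}K,\frac iK]$. Set
\[
\hat r=\max\{r_H,0\}+\eta,\qquad\hat v=v_H+\eta,\qquad Z=\int_0^1\sqrt{\hat v/\hat r},\qquad q=\frac1Z\sqrt{\hat v/\hat r}.
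\]
\item For $j=-N,\dots,N$, probe $x_j=\mu_H+jh$ for $\lceil(\eta h)^{-2}\ln T\rceil$ rounds, obtaining $\hat F_j$. Let $\hat M$ be the projection of $2\eta+\max_j(\hat F_{j+1}-\hat F_j)/h$ on $[\eta,T^{1/3}]$, and let $W=[x_{-N},x_N]\cap[0,1]$.
\end{enumerate}

\paragraph{Estimate$(b)$.}
Given $b>0$, draw $n=\lceil Zb\rceil$ independent points $X_i$ with density $q$. Probe each for one round, obtaining $B_i$, and return
\[
\tilde\mu=\mu_H+\frac1n\sum_{i=1}^n\frac{H(X_i)-B_i}{q(X_i)}.
\]

\paragraph{Calibrate-Estimate-Commit (CEC).}
Run Calibrate$(T)$, then Estimate$\bigl(\sqrt{\hat MT/2}\bigr)$. In all remaining rounds, post the projection of $\tilde\mu$ on $W$. Stop at round $T$ even if a subroutine is unfinished.

\medskip
The next two lemmas analyze the subroutines when they are run to completion.

\begin{lemma}[Calibration]\label{l:cal}
Let $M\in[0,\infty]$ bound the density of $\nu$ on $[\mu-3w,\mu+3w]$, where $M=\infty$ imposes no condition. Calibrate$(T)$ lasts a deterministic number of rounds, at most $CT^{0.82}$. Its expected cost is at most $C\min\{\sqrt{\eta(1+M)T},\,T^{2/3}\}$.

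There is an event $\cE$, determined by the calibration, with $\Pb(\cE^c)\le CT^{-3}$, on which $\mu\in W$ and $\hat M\le M+4\eta$. On $\cE$, if $M\le T^{1/3}$ or $\hat M<T^{1/3}$, then also
\begin{equation}\label{e:quad}
r(p)\le\hat M\bigl((1+\eta)(p-\mu)^2+4\eta T^{-2/3}\bigr)\qquad\text{for all }p\in W.
\end{equation}
\end{lemma}

\begin{proof}
Let $\cE$ be the event that $|\mu_H-\mu|\le w$ and $|\hat F_j-F(x_j)|\le\eta h$ for all $j$. Since $F$ is monotone, $\|\E H-F\|_1\le1/K$. So $\mu_H$ is an average of $2K^2$ independent bits, with bias at most $1/K\le w/2$. By Hoeffding's inequality, applied conditionally on Step~1 for the $\hat F_j$, each condition fails with probability at most $2T^{-4}$. Since $h\le w$, we have $2N+1\le5w/h\le CT$, which bounds $\Pb(\cE^c)$. Also $Nh\le2w$, so on $\cE$,
\[
\mu\in[x_{-N},x_N]\subset[\mu-3w,\mu+3w].
\]

Step~1 lasts $K^2\le4T^{0.48}$ rounds. Step~2 lasts at most $10w\eta^{-2}h^{-3}\ln T=10wT^{1.05}\ln T$ rounds, and $w\le2T^{-0.24}\sqrt{\ln T}$. This bounds the duration. On $\cE$, each round of Step~2 costs at most $\min\{9Mw^2,6w\}\le\min\{8\sqrt M\,w^{3/2},6w\}$. Hence Step~2 costs at most
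\[
C(\ln T)^{9/4}\min\bigl\{\sqrt M\,T^{0.45},\,T^{0.57}\bigr\}
\]
on $\cE$, while $\cE^c$ adds at most $C$ in expectation. As $\sqrt{\eta T}=T^{0.495}$, the cost bound follows.

Let $D=\max_j\nu[x_j,x_{j+1}]/h$. On $\cE$, we have $D\le M$ and $\min\{D,T^{1/3}\}\le\hat M\le D+4\eta$. In particular, $D\le\hat M$ under either hypothesis of \eqref{e:quad}. A subinterval of $W$ of length $u$ has mass at most $D(u+2h)$. For $p\in W$ and $d=|p-\mu|$, Lemma~\ref{l:gap} therefore gives
\[
r(p)\le2\int_0^dD(u+2h)\dif u=D(d^2+4hd)\le D\bigl((1+\eta)d^2+4h^2/\eta\bigr).
\]
Since $h^2/\eta=\eta T^{-2/3}$, this proves \eqref{e:quad}.
\end{proof}

\begin{lemma}[Estimation]\label{l:est}
We have $Z\le\sqrt{3/\eta}$. There is a random variable $\xi\in[0,15/\sqrt\eta]$, determined by the calibration, with $\E\xi\le27\sqrt\eta$ and the following property. Put $S=J(\nu)/\sqrt2+\xi$. Conditionally on the calibration, Estimate$(b)$ has expected cost at most $\frac12+bS$, and $\tilde\mu$ has mean $\mu$ and variance at most $S/(2b)$.
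\end{lemma}

\begin{proof}
Condition on the calibration, and let
\[
A_1=\int_0^1r\sqrt{\hat v/\hat r},\qquad A_2=\int_0^1\bigl(v+2(H-F)^2\bigr)\sqrt{\hat r/\hat v}.
\]
The expected cost is $n\int rq\le\frac12+bA_1$. Given $X_i$, the variable $B_i$ has mean $F(X_i)$ and variance $v(X_i)/2$. Each summand in $\tilde\mu$ thus has mean $\int(H-F)=\mu-\mu_H$ and second moment $ZA_2/2$. So $\tilde\mu$ is unbiased, with variance at most $A_2/(2b)$.

It remains to bound $A_1$ and $A_2$. Let $\Delta=\|H-F\|_1$. We have $\eta\le\hat r\le3$ and $\eta\le\hat v\le\frac54$, so both square roots above, and hence $Z$, are at most $\sqrt{3/\eta}$. Moreover, $r\le\hat r+|r_H-r|$ and $v+2(H-F)^2\le\hat v+3|H-F|$. By Lemma~\ref{l:stab},
\[
\max\{A_1,A_2\}\le\int_0^1\sqrt{\hat r\hat v}+\frac{11\Delta}{\sqrt\eta},\qquad
\|\hat r\hat v-rv\|_1\le\tfrac54(6\Delta+\eta)+\tfrac12(\Delta+\eta)\le8\Delta+2\eta .
\]
Thus $A_1,A_2\le S$ with $\xi=\sqrt{8\Delta+2\eta}+11\Delta/\sqrt\eta$. The bounds on $\xi$ follow from $\Delta\le1$ and $\E\Delta\le K^{-1}+(8K)^{-1/2}\le2\eta$.
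\end{proof}

\begin{theorem}\label{t:bu}
For every atomless $\nu$ and $T\ge3$, CEC has $R_T^\nu\le CT^{2/3}$. If $\nu$ has density at most $M\in[0,T^{1/3}]$ on $[\mu-3w,\mu+3w]$, then
\begin{equation}\label{e:bu}
R_T^\nu\le J(\nu)\sqrt{MT}+CT^{-1/200}\sqrt{(1+M)T}.
\end{equation}
In particular, $\Rb_T(M)\le(\kappa_M+CT^{-1/200})\sqrt{MT}$ for $M\ge2$ and $T\ge M^3$.
\end{theorem}

\begin{proof}
Lemma~\ref{l:cal} bounds the cost of calibration, and $\cE^c$ contributes at most $T\,\Pb(\cE^c)\le C$ to the regret. Condition on a calibration in $\cE$, and let $b=\sqrt{\hat MT/2}$. Since $r\ge0$, we may charge the whole of Estimate$(b)$ plus $T$ rounds at the final price $P$. As $\mu\in W$, we have $\E(P-\mu)^2\le S/(2b)$.

Suppose first that \eqref{e:quad} holds. Using $\hat MT=2b^2$ and $\hat MT^{1/3}\le\sqrt{\hat MT}$, the expected cost after calibration is at most
\begin{equation}\label{e:after}
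\tfrac12+(2+\eta)bS+4\eta\hat MT^{1/3}\le\tfrac12+\bigl(J(\nu)+3\xi+5\eta\bigr)\sqrt{\hat MT}.
\end{equation}
When $M\le T^{1/3}$, this is the only case. Substituting $\sqrt{\hat M}\le\sqrt M+2\sqrt\eta$ and taking expectations gives \eqref{e:bu}.

If \eqref{e:quad} fails, then $\hat M=T^{1/3}$. The bound $r(P)\le2|P-\mu|$ then gives an expected cost of at most $\frac12+bS+2T\sqrt{S/(2b)}\le C(1+\xi)T^{2/3}$. The right side of \eqref{e:after} obeys the same bound, and the first claim follows.
\end{proof}

\subsection{Lower Bound}

The next lemma splits the regret of any algorithm into a payment for information and a loss from estimation error.

\begin{lemma}[Price of information]\label{l:info}
Let $0<\e\le\frac14$ and $0<\delta\le\e^3$, and let $\nu$ be $(m,\delta)$-thick. There is $\lambda\ge0$ with $\sqrt2(1-\e)\lambda\ge J(\nu)-2\e$ and the following property. For every two-bit algorithm, there are numbers $0<Y_1\le Y_2\le\cdots$ such that, for all $T$,
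\[
\sup_{\nu'\in\cN_\e(\nu)}R_T^{\nu'}\ge(1-\e)\Bigl(\frac{Y_T}2+\sum_{t=1}^T\frac{m\lambda^2}{Y_t}\Bigr)-\frac5{\delta^2}.
\]
\end{lemma}

\begin{proof}
\emph{The hard family.} Let $\psi=\max\{\sqrt{rv}-\e,0\}$ and $\lambda=\int_0^1\psi\le1$. Then $\sqrt2\lambda\ge J(\nu)-\sqrt2\e$, and $J(\nu)<0.207$ gives the stated bound on $\lambda$.

Across an interval $[x,y]$, the functions $r$ and $v$ change by at most $2\nu[x,y]$ and $\nu[x,y]$. Since $r\le\frac12$ and $v\le\frac14$, their product changes by at most $\nu[x,y]$. The map $z\mapsto\max\{\sqrt z-\e,0\}$ is $\frac1{2\e}$-Lipschitz, so $|\psi(y)-\psi(x)|\le\nu[x,y]/(2\e)$. Also $\psi(0)=\psi(1)=0$. Hence, for $|\theta|\le\delta$,
\[
F_\theta=F-\theta\psi
\]
is the distribution function of a law $\nu_\theta\in\cN_\zeta(\nu)$, where $\zeta=\e^2/2$. Its mean is $\mu_\theta=\mu+\lambda\theta\in I_\delta$.

\emph{One round.} Let $\bar p$ be the projection of $p$ on $I_\delta$. Split the gap function of $\nu_\theta$ as $r_\theta(p)=r_\theta(\bar p)+e_\theta(p)$. We have $r_\theta(\bar p)\ge(1-\zeta)m(\bar p-\mu_\theta)^2$. Since $|x-\mu_\theta|\ge|x-\mu|-\delta$, we also have
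\[
e_\theta(p)=2\int_{\bar p}^p(x-\mu_\theta)\dif F_\theta(x)\ge(1-\zeta)\max\{r(p)-2\delta,0\}.
\]
Let $i_\theta(p)$ be the Fisher information of the two bits at price $p$. It is zero if $\psi(p)=0$. If $\psi(p)>0$, then $r(p)>4\e^2$, so $r(p)-2\delta\ge(1-\frac\e2)r(p)$, while
\[
i_\theta(p)=\frac{2\psi(p)^2}{F_\theta(p)(1-F_\theta(p))}\le\frac{2r(p)}{(1-\zeta)^2}.
\]
As $(1-\zeta)^3(1-\frac\e2)\ge1-\e$, we obtain, for every $p$,
\begin{equation}\label{e:split}
r_\theta(p)\ge(1-\e)\bigl(m(\bar p-\mu_\theta)^2+\tfrac12i_\theta(p)\bigr).
\end{equation}

\emph{All rounds.} Let $O_t$ consist of the algorithm's seed and the bits of the first $t$ rounds. Each price is determined by the seed and earlier bits. The likelihood ratio of $O_t$ is therefore a product of $2t$ factors, each affine in $\theta$ and lying in $[1-\zeta,1+\zeta]$. The scores of successive rounds are martingale differences, so $O_t$ has Fisher information $\sum_{s\le t}\E_\theta\,i_\theta(P_s)$.

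Draw $\theta$ from the prior of Lemma~\ref{l:vt}, and set
\[
Y_t=\frac{\pi^2}{\delta^2}+\sum_{s\le t}\E\,i_\theta(P_s).
\]
That lemma gives $\E(\bar P_t-\mu_\theta)^2\ge\lambda^2/Y_t$. Now sum \eqref{e:split} at $p=P_1,\dots,P_T$, take expectations, and use $\pi^2/2<5$.
\end{proof}

\begin{theorem}\label{t:bl}
Under the assumptions of Lemma~\ref{l:info}, every two-bit algorithm satisfies
\begin{equation}\label{e:bl}
\sup_{\nu'\in\cN_\e(\nu)}R_T^{\nu'}\ge\bigl(J(\nu)-2\e\bigr)\sqrt{mT}-\frac5{\delta^2}.
\end{equation}
Consequently, $\Rb_T(M)\ge\bigl(\kappa_M-11(M^3/T)^{1/26}\bigr)\sqrt{MT}$ for all $2\le M<\infty$ and $T\ge1$.
\end{theorem}

\begin{proof}
Since $Y_t\le Y_T$, the bracket in Lemma~\ref{l:info} is at least $Y_T/2+mT\lambda^2/Y_T\ge\lambda\sqrt{2mT}$. This proves \eqref{e:bl}.

Let $\e=(M^3/T)^{1/13}$. If $\e>\frac14$, the second claim is trivial. Otherwise, take any $\nu\in\cD_M$ and let $\nu_*$ be given by Lemma~\ref{l:spike} with $\delta=\e^3/M$. Then $\delta^{-2}=\sqrt{\e MT}$, and \eqref{e:bl} for $\nu_*$ gives
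\[
\frac{\Rb_T(M)}{\sqrt{MT}}\ge\bigl(J(\nu_*)-2\e\bigr)\sqrt{1-\e}-5\sqrt\e\ge J(\nu)-9\sqrt\e-3\e\ge J(\nu)-11\sqrt\e .
\]
Take the supremum over $\nu$.
\end{proof}

\section{Beyond Bounded Densities and Known Horizons}

\subsection{Large and Unbounded Densities}

Once $M$ exceeds a power of $T$, the order of the regret stops growing with $M$. In particular, the linear two-bit lower bound of \cite{BCC} is caused by atoms alone.

\begin{theorem}\label{t:all}
For all $M\in[2,\infty]$ and $T\ge1$,
\[
\Rf_T(M)\asymp M\ln\bigl(1+\sqrt T/M\bigr),\qquad\Rb_T(M)\asymp\min\bigl\{\sqrt{MT},T^{2/3}\bigr\}.
\]
FTM and CEC (with arbitrary prices if $T\le2$) attain these orders.
\end{theorem}

\begin{proof}
By Lemma~\ref{l:const} and Theorems~\ref{t:fu}--\ref{t:bl}, there is a universal $A\ge3$ such that $\Rf_T(M)\asymp M\ln(T/M^2)$ for $T\ge AM^2$, and $\Rb_T(M)\asymp\sqrt{MT}$ for $T\ge AM^3$. These are the claimed orders in those ranges.

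Outside them, the claimed orders are $\sqrt T$ and $T^{2/3}$, and the upper bounds are in Theorems~\ref{t:fu} and~\ref{t:bu}. If $T\ge8A$, the lower bounds follow by restricting to $\cD_{M'}\subset\cD_M$ with $M'=(T/A)^{1/2}$ and $M'=(T/A)^{1/3}$, respectively.

If $T<8A$, a constant lower bound suffices. The uniform laws on $[0,\frac12]$ and $[\frac12,1]$ both have optimal gain $\frac18$, and every price earns zero under one of them. The worst-case regret of the first round is thus at least $\frac1{16}$.
\end{proof}

\subsection{Individual Distributions}

The two algorithms are also optimal away from the worst case. No global density bound is needed here.

\begin{theorem}\label{t:local}
Let $\nu$ be atomless, with a density $f$ near $\mu$ that is continuous at $\mu$. Put $(\phi_T,c_\nu)=(\ln T,\frac12f(\mu)\sigma^2)$ for full feedback, and $(\phi_T,c_\nu)=(\sqrt T,J(\nu)\sqrt{f(\mu)})$ for two-bit feedback. Then
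\[
\lim_{\e\to0}\liminf_{T\to\infty}\ \inf_{\mathrm{algorithms}}\ \sup_{\nu'\in\cN_\e(\nu)}\frac{R_T^{\nu'}}{\phi_T}
=c_\nu=
\lim_{\e\to0}\limsup_{T\to\infty}\sup_{\nu'\in\cN_\e(\nu)}\frac{R_T^{\nu'}}{\phi_T},
\]
where the regret on the right is that of FTM or CEC, respectively.
\end{theorem}

\begin{proof}
For small $\delta$, the law $\nu$ is $(\inf_{I_\delta}f,\delta)$-thick. Letting $T\to\infty$, then $\delta\to0$, then $\e\to0$ in \eqref{e:fl} and \eqref{e:bl} shows that the left side is at least $c_\nu$.

It remains to show that the right side is at most $c_\nu$. For small $\e$, every $\nu'\in\cN_\e(\nu)$ has $|\mu'-\mu|\le\e$, variance at most $(1+\e)\sigma^2$, and $J(\nu')\le J(\nu)+2\sqrt\e$. On $[\mu'-\e,\mu'+\e]$, its density is at most $M_\e=(1+\e)\sup_{|x-\mu|\le2\e}f(x)$, which tends to $f(\mu)$.

For CEC, apply \eqref{e:bu} with $M_\e$ once $3w\le\e$ and $T\ge M_\e^3$. For FTM, Lemma~\ref{l:gap} and Hoeffding's inequality bound the expected cost of round $s+1$ by $M_\e(1+\e)\sigma^2/(2s)+e^{-4s\e^2}$, and we sum over $s$.
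\end{proof}

\subsection{Unknown Horizon}

FTM never uses $T$. With two-bit feedback, by contrast, knowing $T$ lowers the leading constant.

\begin{theorem}\label{t:any}
For every $2\le M<\infty$, every two-bit algorithm that is not given $T$ satisfies
\[
\limsup_{T\to\infty}\sup_{\nu\in\cD_M}\frac{R_T^\nu}{\sqrt{MT}}\ge\sqrt2\,\kappa_M .
\]
A single algorithm, given neither $M$ nor $T$, attains equality for every such $M$.
\end{theorem}

\begin{proof}
\emph{Lower bound.} Fix $\nu\in\cD_M$ and $0<\e\le\frac14$. Take $\nu_*$ from Lemma~\ref{l:spike} with $\delta=\e^3/M$, and apply Lemma~\ref{l:info} to it. The sequence $(Y_t)$ is now the same for all horizons. Put $a=m\lambda^2$ and $y_t=\sum_{s\le t}a/Y_s$. We claim that
\[
\limsup_{t\to\infty}\frac{y_t+Y_t/2}{\sqrt t}\ge2\sqrt a .
\]
Assume that $a>0$ and that $y_t+Y_t/2\le c\sqrt t$ for all large $t$. Then $2y_tY_t\le c^2t$, so
\[
\ln y_t-\ln y_{t-1}\ge\frac{y_t-y_{t-1}}{y_t}=\frac a{y_tY_t}\ge\frac{2a}{c^2t}.
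\]
Thus $y_t$ is at least a positive constant times $t^{2a/c^2}$. Since $y_t\le c\sqrt t$, we get $c\ge2\sqrt a$, as claimed.

The limit superior in the theorem is therefore at least $\sqrt{2(1-\e)}\,\bigl(J(\nu)-4\sqrt\e-2\e\bigr)$. Let $\e\to0$ and take the supremum over $\nu$.

\emph{The algorithm.} Let $T_j=\lceil e^{\sqrt j}\rceil$, and let epoch $j$ consist of the rounds in $(T_{j-1},T_j]$. Post $\frac12$ before a universal epoch $j_0$, and set $b_{j_0-1}=0$. In each epoch $j\ge j_0$:
\begin{enumerate}
\item Run Calibrate$(T_j)$ afresh. Its associated quantities carry the subscript $j$.
\item Set $b_j=\max\{b_{j-1},(\hat M_jT_j)^{1/2}\}$ and $a_j=b_j-b_{j-1}$. If $a_j>0$, run Estimate$(a_j)$ to get $\tilde\mu_j$.
\item For the rest of the epoch, post the projection of $\sum_{i\le j}a_i\tilde\mu_i/b_j$ on $W_j$.
\end{enumerate}
Sums over epochs start at $j_0$. Since $a_j\le T_j^{2/3}$, the first two steps last at most $CT_j^{0.82}$ rounds. The epoch has length asymptotic to $T_j/(2\ln T_j)$, so they fit when $j_0$ is large enough.

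\emph{Upper bound.} Fix $M$; all asymptotic notation below is uniform over $\nu\in\cD_M$. Let $U_j=\sum_{i\le j}a_iS_i$. The calibrations occupy deterministic rounds and use only their own data. Given all of them, the $\tilde\mu_i$ are therefore independent and satisfy Lemma~\ref{l:est}. The calls to Estimate up to epoch $j$ have conditional expected cost at most $U_j+j/2$. The average in Step~3 is conditionally unbiased, with variance at most $U_j/(2b_j^2)\le U_j/(2\hat M_jT_j)$.

If $T_j\ge M^3$ and $\cE_j$ holds, \eqref{e:quad} then bounds the conditional expected cost of each round of Step~3 by
\[
(1+\eta_j)\frac{U_j}{2T_j}+4(M+4)T_j^{-2/3}.
\]
Adding the calibrations, the events $\cE_i^c$ and the finitely many early epochs gives
\begin{equation}\label{e:any}
R_{T_j}^\nu\le\E U_j+\sum_{i\le j}(1+\eta_i)\frac{T_i-T_{i-1}}{2T_i}\,\E U_i+O\bigl(jT_j^{0.495}\bigr).
\end{equation}

To bound $\E U_j$, let $\beta_i=\sqrt{(M+4\eta_i)T_i}$, which increases with $i$. We have
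\[
a_i\le(\hat M_iT_i)^{1/2}\le\beta_i+T_i^{2/3}\,\I\{\cE_i^c\}.
\]
Hence $\E b_j\le\beta_j+O(1)$ and $\E[a_i\xi_i]\le27\sqrt{\eta_i}\,\beta_i+O(1)$. Since $U_j=J(\nu)b_j/\sqrt2+\sum_{i\le j}a_i\xi_i$ and $j\le(\ln T_j)^2$,
\[
\E U_j\le\bigl(\kappa_M/\sqrt2+o(1)\bigr)\sqrt{MT_j}.
\]
Insert this in \eqref{e:any} and use $\sum_{i\le j}(T_i-T_{i-1})/(2\sqrt{T_i})\le\sqrt{T_j}$. We obtain $R_{T_j}^\nu\le(\sqrt2\kappa_M+o(1))\sqrt{MT_j}$. The regret is nondecreasing in $T$ and $T_j/T_{j-1}\to1$, so the bound extends to all horizons.
\end{proof}

\section{Conclusions and Open Problems}

We have determined the leading constant of the minimax regret for brokerage in both feedback models, and its order for every $M\ge2$ and every horizon. To leading order, ignorance of $M$ is free, while ignorance of $T$ costs a factor $\sqrt2$ under two-bit feedback.

Several questions remain. We characterize $\kappa_M$ by a supremum and bound it numerically, but we have no closed form for it. When $M$ is at least of order $\sqrt T$ (full feedback) or $T^{1/3}$ (two-bit feedback), we know only the order of the regret. It would also be useful to reduce the two-bit remainder, and to obtain exact constants in the contextual models.

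\end{document}
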